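# A Short Proof of Bennett's Inequality for Fractionally Sub-Additive Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Ralaivola & Amini (2015) proved a Bennett inequality for fractionally sub-additive functions of dependent variables and deduced a Talagrand inequality from it. Their proof rests on Bousquet's theorem for independent variables and on a weighting scheme of Janson. We give a short, self-contained proof that assumes neither. The two quantities that the entropy method must compare are related to the mass and the first moment of one measure on an interval. A comparison of barycenters then replaces the calculus lemma at the heart of Bousquet's argument. The constants $4/5$ and $25/16$ of the original statement both become $1$.

## 1. Introduction

We give a simpler proof of the main result of Ralaivola & Amini (2015, Theorem 3), a concentration inequality with a variance term for functions of graph-dependent variables. There are two things to do: control each set of independent variables, and combine these sets. Most of the difficulty is in the first task, so we carry out both in full. No concentration or logarithmic Sobolev inequality is taken as known.

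**Related Works.** For independent variables, the result is due to Bousquet (2002; 2003), who used the entropy method of Ledoux (1996) and Massart (2000). The simplest proof we know is the one in Boucheron et al. (2013, Chapter 12); see also Lerasle (2019, Section 3.2.2). It tensorizes the entropy, derives a modified logarithmic Sobolev inequality, and reaches a differential inequality by means of a separate calculus lemma. With $\psi(x)=e^{-x}+x-1$, this lemma reads

$$\frac{\psi(\lambda x)}{\psi(\lambda)}\le\frac{x+(\alpha x^2-x)e^{-\lambda x}}{1+(\alpha-1)e^{-\lambda}}\qquad(x\le1,\ \lambda>0,\ \alpha>0),\tag{1}$$

and it is established by studying the derivatives of the two terms of a ratio.

For dependent variables, fractional covers were brought in by Janson (2004). Ralaivola & Amini quote Bousquet's theorem and follow Janson's choice of weights, which requires a case distinction and loses a factor $4/5$. Shao & Wu (2025) extend the result to several graphs, with the same factor for general weights. For *sums* of dependent variables, Pelekis et al. (2015) removed this factor with a Hölder-type inequality; see also Batzaya et al. (2026). Their argument applies equally well to the conclusion of Bousquet's theorem. We therefore take as our benchmark the textbook proof of that theorem followed by Hölder's inequality, which is already simpler than the original route.

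**Contributions.** Our simplification of this benchmark is to express the argument through one function $K$, defined in (7). The entropy is bounded by the first moment of $K$, and the variance hypotheses bound its mass. The bound on the increments says that $e^{-s}K(s)$ is nonincreasing, and this compares the two in one line. Inequality (1) and its verification are no longer needed. To our knowledge this argument is new.

The other ingredients are known. The overall plan, the variance estimate and the resulting differential inequality are Bousquet's, and we integrate that inequality as in the expositions above. Our entropy estimate is Massart's, with its classical proof condensed into one telescoping sum. The barycenter comparison is an instance of Chebyshev's association inequality. Our last convexity step is the Hölder argument just mentioned.

**Organization of the paper.** Section 2 recalls the inequalities to be proved, and Section 3 gives their exact hypotheses. Section 4 contains the whole proof, together with the Talagrand inequality. Section 5 records the consequence for bipartite ranking.

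## 2. Statement of the Problem

Consider a random variable $Z=\sum_j\omega_jZ_j$, where each $Z_j$ is a sub-additive function of independent variables. Different $Z_j$ may depend on one another. In bipartite ranking, for example, $Z_j$ is a supremum of sums over pairs of examples that do not overlap.

Let $\chi=\sum_j\omega_j$, and let $v$ be the variance parameter defined in Section 3. The theorem of Ralaivola & Amini states that, for $t\ge0$,

$$\mathbb P(Z\ge\mathbb EZ+t)\le\exp\Big(-\frac v\chi\,\varphi\Big(\frac{4t}{5v}\Big)\Big),\tag{2}$$

$$\mathbb P\Big(Z\ge\mathbb EZ+\sqrt{2cvt}+\frac{ct}3\Big)\le e^{-t},\tag{3}$$

where $\varphi(x)=(1+x)\log(1+x)-x$ and $c=25\chi/16$. We prove both under the same hypotheses, with $t/v$ in place of $4t/(5v)$ and $\chi$ in place of $c$.

## 3. Notation and Background

### 3.1. Notation

Let $X_1,\dots,X_N$ be random variables with values in $\mathcal X$, and let $[N]=\{1,\dots,N\}$. For $\mathcal C\subseteq[N]$, write $X_{\mathcal C}=(X_n)_{n\in\mathcal C}$. All functions are measurable, and inequalities between random variables hold almost surely. We keep $\psi$ and $\varphi$ as above, so that $\psi(-\lambda)=e^\lambda-1-\lambda$. The entropy of a bounded positive variable $F$ is

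$$\operatorname{Ent}(F)\doteq\mathbb E[F\log F]-\mathbb E[F]\log\mathbb E[F].$$

### 3.2. Fractional Covers and Sub-Additive Functions

**Definition 1 (Fractional cover).** An exact proper fractional cover of $X_{[N]}$ is a family $\{(\mathcal C_j,\omega_j)\}_{j\in[J]}$, with $\mathcal C_j\subseteq[N]$ and $\omega_j\in[0,1]$, such that:

1. for each $j$, the variables in $X_{\mathcal C_j}$ are mutually independent;
2. for each $n$, $\sum_{j:\,n\in\mathcal C_j}\omega_j=1$.

Its weight is $\chi\doteq\sum_j\omega_j$.

The role of a dependency graph is to supply such sets $\mathcal C_j$. We do not require the weight to be minimal, so the optimal weight $\chi_f$ of Ralaivola & Amini is a special case.

**Definition 2 (Fractional sub-additivity).** The variable $Z$ is fractionally sub-additive for this cover if $Z=\sum_j\omega_jZ_j$, where each $Z_j$ is an integrable function of $X_{\mathcal C_j}$, and there are functions $Z_j^{\setminus n}$ of $X_{\mathcal C_j\setminus\{n\}}$ whose increments $D_{j,n}\doteq Z_j-Z_j^{\setminus n}$ satisfy

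$$\sum_{n\in\mathcal C_j}D_{j,n}\le Z_j.$$

Write $\mathbb E_{j,n}$ for expectation conditional on $X_{\mathcal C_j\setminus\{n\}}$.

**Assumption 1.** For each $j$ there are constants $b_j>0$ and $\sigma_j^2$, and functions $(Y_{j,n})_{n\in\mathcal C_j}$ of $X_{\mathcal C_j}$, such that

$$Y_{j,n}\le D_{j,n}\le1,\qquad Y_{j,n}\le b_j,\qquad\mathbb E_{j,n}Y_{j,n}\ge0,\qquad\sum_{n\in\mathcal C_j}\mathbb E_{j,n}Y_{j,n}^2\le\sigma_j^2.$$

These are the hypotheses of Ralaivola & Amini; Appendix A deals with an ambiguity in their notation for the increments. Set

$$v_j\doteq(1+b_j)\mathbb EZ_j+\sigma_j^2,\qquad v\doteq\sum_j\omega_jv_j.\tag{4}$$

Each $v_j$ is nonnegative, since $\mathbb EZ_j\ge\sum_n\mathbb EY_{j,n}\ge0$. The original theorem takes all $b_j$ equal to some $b$, in which case $v=(1+b)\mathbb EZ+\sum_j\omega_j\sigma_j^2$.

## 4. Concentration Inequalities

### 4.1. One Set of Independent Variables

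In this subsection there is a single set, and $\mathbb E_n$ denotes expectation conditional on all the variables except $X_n$. The following is a form of Bousquet's theorem.

**Lemma 1.** *Let $X_1,\dots,X_N$ be independent, and let $Z$ be an integrable function of them. For each $n$, let $Z^{\setminus n}$ and $V_n\ge0$ be functions of $X_{[N]\setminus\{n\}}$ such that $D_n\doteq Z-Z^{\setminus n}$ is square-integrable. Suppose that, for constants $\beta>0$ and $\sigma^2$,*

$$\begin{gathered}D_n\le1,\qquad\mathbb E_nD_n\ge0,\qquad\mathbb E_n[D_n^2-\beta D_n]\le V_n,\\ \sum_nD_n\le Z,\qquad\sum_nV_n\le\sigma^2.\end{gathered}\tag{5}$$

*Then, with $v=\beta\,\mathbb EZ+\sigma^2$, for all $\lambda\ge0$,*

$$G(\lambda)\doteq\log\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le v\,\psi(-\lambda).\tag{6}$$

*Proof.* Fix $\lambda>0$, and put $F=e^{\lambda Z}$ and $F_n=e^{\lambda Z^{\setminus n}}$. Since $Z^{\setminus n}\le\mathbb E_nZ$, Jensen's inequality gives $F_n\le\mathbb E_nF$. Also $Z\le\mathbb E_nZ+1$ for each $n$, and iterating gives $Z\le\mathbb EZ+N$. Thus $F$ and $F_n$ are bounded, and $G$ may be differentiated under the expectation on $[0,\infty)$.

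On the interval $[0,\lambda]$, define a function and a measure by

$$K(s)\doteq\sum_n\mathbb E\big[F_nD_n^2e^{sD_n}\big],\qquad\mu(ds)\doteq\delta_0(ds)+\beta\,ds,\tag{7}$$

where $\delta_0$ is the unit mass at $0$. Let $m=\int se^s\,d\mu\big/\int e^s\,d\mu\in[0,\lambda]$ be the barycenter of $e^s\mu(ds)$. We claim that

$$\beta\operatorname{Ent}(F)\ \overset{\text{(a)}}{\le}\ \int sK(s)\,d\mu\ \overset{\text{(b)}}{\le}\ m\int K(s)\,d\mu\ \overset{\text{(c)}}{\le}\ m\,\mathbb E\big[(\beta Z+\sigma^2)F\big].\tag{8}$$

(a) Let $M_n=\mathbb E[F\mid X_1,\dots,X_n]$, so that $M_0=\mathbb EF$ and $M_N=F$. Note that $\mathbb E|F\log M_n|=\mathbb E|M_n\log M_n|$ is finite. The inequality $\log u\le u-1$ at $u=F_nM_n/(FM_{n-1})$ gives

$$F\log\frac{M_n}{M_{n-1}}\le\lambda D_nF-F+F_n\frac{M_n}{M_{n-1}}.$$

By independence, $\mathbb E_nM_n=M_{n-1}$, so the last term has expectation $\mathbb EF_n$. Taking expectations and summing over $n$, we get

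$$\operatorname{Ent}(F)\le\sum_n\mathbb E[\lambda D_nF-F+F_n]=\int_0^\lambda sK(s)\,ds.$$

The equality uses $F=F_ne^{\lambda D_n}$ and $\int_0^\lambda sx^2e^{sx}\,ds=\lambda xe^{\lambda x}-e^{\lambda x}+1$. Multiplying by $\beta$ gives (a).

(b) Since $D_n\le1$, the function $e^{-s}K(s)$ is nonincreasing. Hence, on either side of $m$,

$$(s-m)K(s)\le(s-m)e^s\cdot e^{-m}K(m).$$

The right-hand side has $\mu$-integral zero, by the definition of $m$.

(c) Since $\int_0^\lambda x^2e^{sx}\,ds=xe^{\lambda x}-x$, we have

$$\int K\,d\mu=\beta\sum_n\mathbb E[D_nF]+\sum_n\mathbb E\big[F_n(D_n^2-\beta D_n)\big].$$

The first term is at most $\beta\,\mathbb E[ZF]$. In the second sum, the $n$th term is at most $\mathbb E[F_nV_n]\le\mathbb E[(\mathbb E_nF)V_n]=\mathbb E[FV_n]$. That sum is therefore at most $\sigma^2\mathbb EF$, which completes the proof of (8).

It remains to integrate. Put $L(\lambda)=v\lambda+\beta G(\lambda)$ and $g(\lambda)=\lambda+\beta\psi(-\lambda)$. Then

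$$\lambda L'-L=\frac{\beta\operatorname{Ent}(F)}{\mathbb EF},\qquad L'=\frac{\mathbb E[(\beta Z+\sigma^2)F]}{\mathbb EF}.$$

Moreover $g=\int(\lambda-s)e^s\,d\mu$ and $g'=\int e^s\,d\mu$, so $m=\lambda-g/g'$. Thus (8) gives $\lambda L'-L\le(\lambda-g/g')L'$, which is to say that $(L/g)'\le0$ on $(0,\infty)$. As $\lambda\downarrow0$, the ratio $L/g$ tends to $L'(0)/g'(0)=v$. Hence $L\le vg$, which is (6). □

### 4.2. Concentration of Fractionally Sub-Additive Functions

**Theorem 1 (Bennett's inequality for dependent variables).** *Let $Z$ be fractionally sub-additive and satisfy Assumption 1, with $v>0$ given by (4). For all $t\ge0$,*

$$\mathbb P(Z\ge\mathbb EZ+t)\le\exp\Big(-\frac v\chi\,\varphi\Big(\frac tv\Big)\Big),\tag{9}$$

$$\mathbb P\Big(Z\ge\mathbb EZ+\sqrt{2\chi vt}+\frac{\chi t}3\Big)\le e^{-t}.\tag{10}$$

*In particular, (2) and (3) hold.*

*Proof.* Fix $j$ and $n$, and write $D=D_{j,n}$, $Y=Y_{j,n}$ and $\beta=1+b_j$. Since $Y\le D\le1$, the variable $D$ is square-integrable and $\mathbb E_{j,n}D\ge0$. Since $(D-Y)(\beta-D-Y)\ge0$,

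$$\mathbb E_{j,n}[D^2-\beta D]\le\mathbb E_{j,n}[Y^2-\beta Y]\le\mathbb E_{j,n}Y^2.$$

So Lemma 1 applies to $Z_j$, with $V_n=\mathbb E_{j,n}Y_{j,n}^2$. By convexity of the exponential, for every $\lambda\ge0$,

$$\mathbb E\exp\frac{\lambda(Z-\mathbb EZ)-v\psi(-\lambda)}\chi\le\sum_j\frac{\omega_j}\chi\,\mathbb Ee^{\lambda(Z_j-\mathbb EZ_j)-v_j\psi(-\lambda)}\le1.$$

Markov's inequality now gives, for $u\ge0$,

$$\mathbb P(Z\ge\mathbb EZ+u)\le\exp\Big(-\frac{\lambda u-v\psi(-\lambda)}\chi\Big).\tag{11}$$

Taking $u=t$ and $\lambda=\log(1+t/v)$ proves (9).

For (10), we use the usual Bernstein choice of $\lambda$. Assume $t>0$, let $r=\sqrt{2\chi t/v}$, and define $\lambda\in(0,3)$ by $1/\lambda=1/r+1/3$. Since $k!\ge2\cdot3^{k-2}$ for $k\ge2$, we have $\psi(-\lambda)\le\lambda^2/(2(1-\lambda/3))=\lambda r/2$. Therefore

$$\frac{v\psi(-\lambda)+\chi t}\lambda\le\frac{vr}2+\frac{\chi t}r+\frac{\chi t}3=\sqrt{2\chi vt}+\frac{\chi t}3.$$

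Taking the right-hand side as $u$ in (11) proves (10). Finally, (2) and (3) follow because $\varphi$ is increasing on $[0,\infty)$ and $c\ge\chi$. □

If $v=0$, letting $\lambda\to\infty$ in (11) shows that $Z$ is constant. For a single set of weight $1$, Theorem 1 is exactly Bousquet's inequality.

We next obtain Theorem 4 of Ralaivola & Amini, with the same gain in the constants. As usual, the suprema involved are assumed measurable, which is automatic for a countable class.

**Theorem 2 (Talagrand's inequality for dependent variables).** *Let $\mathcal F$ be a nonempty class of functions $f:\mathcal X\to[-1,1]$ with $\mathbb Ef(X_n)=0$ for all $n$. Given a fractional cover of weight $\chi$, let*

$$Z=\sum_j\omega_j\sup_{f\in\mathcal F}\sum_{n\in\mathcal C_j}f(X_n),\qquad\sigma_j^2\ge\sum_{n\in\mathcal C_j}\sup_{f\in\mathcal F}\mathbb Ef^2(X_n).$$

*If $v=2\,\mathbb EZ+\sum_j\omega_j\sigma_j^2$ is positive, then (9) and (10) hold.*

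*Proof.* It suffices to check (5) for each nonempty $\mathcal C_j$, with $\beta=2$ and $V_n=\sup_f\mathbb Ef^2(X_n)$. The preceding proof then applies from the convexity step onward.

Let $Z_j$ be the $j$th supremum, and let $Z_j^{\setminus n}$ be the same supremum with the $n$th term omitted. Clearly $|D_{j,n}|\le1$. For each $f\in\mathcal F$,

$$\sum_{n\in\mathcal C_j}Z_j^{\setminus n}\ge(|\mathcal C_j|-1)\sum_{n\in\mathcal C_j}f(X_n).$$

Taking the supremum over $f$ gives $\sum_nD_{j,n}\le Z_j$.

Now fix the values of $X_{\mathcal C_j\setminus\{n\}}$, and choose $f$ attaining $Z_j^{\setminus n}$ to within $\varepsilon>0$. Then $f(X_n)-\varepsilon\le D_{j,n}\le1$. Since $x^2-2x$ decreases on $(-\infty,1]$, integration over $X_n$ yields

$$\mathbb E_{j,n}D_{j,n}\ge-\varepsilon,\qquad\mathbb E_{j,n}[D_{j,n}^2-2D_{j,n}]\le V_n+\varepsilon^2+2\varepsilon.$$

Letting $\varepsilon\downarrow0$ gives the remaining conditions. □

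## 5. Induced Bound for Bipartite Ranking

Take two independent i.i.d. samples, $(T_k^+)_{k\le n_+}$ and $(T_l^-)_{l\le n_-}$, with $n_+\le n_-$. Form the $N=n_+n_-$ pairs $X_{kl}=(T_k^+,T_l^-)$. For $j\in[n_-]$, the pairs with $l-k\equiv j\pmod{n_-}$ have no example in common. These sets, with unit weights, form a cover of weight $n_-$.

Let $\mathcal H$ be a class of scoring functions whose losses $\ell(h,X_{11})$ take values in $[0,1]$ and have variance at most $r>0$. Write $R(h)=\mathbb E\ell(h,X_{11})$, and let $\hat R(h)$ be the average loss over the $N$ pairs. Let $Z$ be the variable of Theorem 2 for the functions $R(h)-\ell(h,\cdot)$, and put $\rho=\mathbb EZ/N$.

**Proposition 1.** *For $t>0$, with probability at least $1-e^{-t}$, every $h\in\mathcal H$ satisfies*

$$R(h)-\hat R(h)\le\inf_{\alpha>0}\left((1+\alpha)\rho+\sqrt{\frac{2rt}{n_+}}+\Big(\frac13+\frac1\alpha\Big)\frac t{n_+}\right).$$

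*Proof.* The left-hand side is at most $Z/N$. By Theorem 2 with $\sigma_j^2=n_+r$, with probability at least $1-e^{-t}$,

$$\frac ZN\le\rho+\sqrt{\frac{2(r+2\rho)t}{n_+}}+\frac t{3n_+}.$$

Split the square root, and use $2\sqrt{\rho t/n_+}\le\alpha\rho+t/(\alpha n_+)$. □

Standard symmetrization within each set bounds $\rho$ by the local fractional Rademacher complexity. This gives Proposition 4 of Ralaivola & Amini without its factors $5/4$ and $25/16$.

## 6. Conclusion

The Bennett and Talagrand inequalities for fractionally sub-additive functions follow from the chain (8), one integration and the convexity of the exponential. The proof needs neither the calculus lemma (1) nor a variance-dependent choice of weights. Dependence enters only by dividing the exponent of the independent case by the weight of the cover.

## A. Technical Remark on the Increments

Ralaivola & Amini write the increments as $Z_j-Z_j^{(n)}$. In the theorem of Bousquet that they invoke, and in their application to suprema, the subtracted term is the leave-one-out function $Z_j^{\setminus n}$. Shao & Wu (2025) also state the hypothesis this way, and it is the reading adopted above.

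Their notation section, however, defines $Z_j^{(n)}$ by replacing $X_n$ with an independent copy $X_n'$. Under that reading the theorem is trivially true. Indeed, $\mathbb E[Z_j-Z_j^{(n)}]=0$, so the conditions $Y_{j,n}\le Z_j-Z_j^{(n)}$ and $\mathbb EY_{j,n}\ge0$ force $Z_j^{(n)}=Z_j-Y_{j,n}$. This is a function of $X_{\mathcal C_j}$, so

$$Z_j^{(n)}=\mathbb E\big[Z_j^{(n)}\mid X_{\mathcal C_j}\big]=\mathbb E_{j,n}Z_j.$$

Exchanging $X_n$ and $X_n'$ gives $Z_j=\mathbb E_{j,n}Z_j$ for every $n\in\mathcal C_j$. By independence, each $Z_j$ is constant, and so is $Z$.
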